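# Exact Sequential Commitment Requires Exponential Time in Zero-Sum Polymatrix Games on a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchy, the players who react to a commitment often make commitments of their own. We study polymatrix games on a rooted tree in which each player commits to a mixed strategy after her parent. At depth one, finding the leader's optimal commitment is known to be NP-hard. We prove, with no complexity assumption, that at unbounded depth it requires exponential time. This holds even if the tree is a path, the number of actions is bounded by a large constant, and every edge is a zero-sum game from a fixed finite list. Specifically, approximating the leader's strategy or utility in any exact subgame perfect equilibrium to within a small constant is hard for alternating exponential time with polynomially many alternations. When each player breaks ties in favour of her parent, the decision problem is complete for this class, and it is $\Sigma_h^p$-complete on general-sum trees of fixed depth $h$. By contrast, with a bounded number of actions, $\epsilon$-equilibria can be found in time polynomial in the size of the game and $1/\epsilon$.

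## 1 Introduction

The strategy to commit to is one of the most widely applied solution concepts in Artificial Intelligence, partly because it is easy to compute with two players. Many settings, however, have more than two levels. A national agency announces an inspection policy, regional offices react by announcing theirs, and local operators react in turn. A simple model of this is a polymatrix game on a tree, played from the root downwards.

Trees, few actions, and zero-sum payoffs are the usual sources of efficient algorithms in game theory. In this paper, we show that exact commitment is provably intractable even when all three are present.

**Related works.** With one follower, an optimal commitment can be computed in polynomial time, whether she breaks ties optimistically (Conitzer and Sandholm 2006) or pessimistically (von Stengel and Zamir 2010).

Our starting point is the work of De Nittis, Marchesi, and Gatti (2018), who ask which polymatrix games remain tractable with many followers. They show that, on one-level trees, both problems are polynomial for a fixed number of followers and Poly-APX-complete in general. They observe that followers may move simultaneously or sequentially, and they study the first case. The two cases coincide on one-level trees, and we take up the second on deeper trees.

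Sequential commitment is NP-hard in three-player normal-form games (Conitzer and Sandholm 2006), also when payments are allowed (Sauerberg and Oesterheld 2024). Li et al. (2022) give gradient methods for a related class of games played along a tree. Linear programming with a fixed number $k$ of levels is $\Sigma_{k-1}^p$-complete (Jeroslow 1985; Sugishita and Carvalho 2026). In that model, constraints and objectives may link any levels. Here there are no constraints, and only neighbours interact.

When all players move simultaneously, a Nash equilibrium of a polymatrix game with zero-sum edges can be found by linear programming (Daskalakis and Papadimitriou 2009). With general-sum edges, the problem is PPAD-hard on paths, by a simulation of circuits of bounded width (Deligkas, Fearnley, and Savani 2020). All these hardness results imply intractability only under unproven assumptions.

**Original contributions.** Our main result is an unconditional lower bound of $2^{\Omega(n)}$ on the time needed to compute the leader's commitment on a zero-sum path of $n$ players with a bounded number of actions. The bound applies to every exact subgame perfect equilibrium, so it does not depend on tie-breaking. It is not caused by the length of the output, since it already holds for deciding which of two actions the leader plays with probability at least $0.99$. The constant bounding the number of actions is large, and we do not optimize it.

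We also determine the exact complexity when ties are broken in favour of the parent. On arbitrary trees, as on these paths, the problem is complete for the same class as the first-order theory of real addition. On general-sum trees of fixed depth $h$, it is $\Sigma_h^p$-complete. Finally, we show that exact optimality is essential to the lower bound, since $\epsilon$-equilibria are easy to compute when the number of actions is bounded.

The main obstacle is that little information crosses an edge. A player has finitely many relevant responses, so she cannot even copy her parent's strategy. We show that a path can nevertheless evaluate circuits whose wires carry convex functions and whose gates generalize the Legendre transform. A short circuit of this kind builds a polygonal parabola with doubly exponentially many vertices. These vertices then carry integers with exponentially many bits along the path.

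## 2 Problem Formulation

The players are $1,\dots,n$. Player $p$ has $m_p$ actions, and $\Delta_p$ is her simplex of mixed strategies.

**Definition 1.** A *Tree Polymatrix Game* (TPG) is given by a tree on the players, rooted at player 1, the *leader*. The other players are the *followers*. Every follower $c$, with parent $p<c$, has two rational $m_p\times m_c$ matrices $U_c$ and $W_c$. Given strategies $s_p$ and $s_c$, their edge pays $s_p^\top U_c s_c$ to $c$ and $s_p^\top W_c s_c$ to $p$. A player's utility is the sum of her edge payoffs.

We write $\mathrm{ch}(p)$ for the set of children of $p$. The game is a *path* if every player has at most one child, and it is *zero-sum* if $W_c=-U_c$ for all $c$. The one-level trees of De Nittis et al. are the TPGs of depth one.

The players commit in the order $1,\dots,n$. Each observes the earlier mixed strategies, and actions are drawn only at the end. A *policy* of $p$ maps each history $(s_1,\dots,s_{p-1})$ to a point of $\Delta_p$.

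**Definition 2.** A profile of policies is an *$\epsilon$-Subgame Perfect Equilibrium* ($\epsilon$-SPE) if, after every history, the player to move cannot gain more than $\epsilon$ by changing her commitment, given the later policies. An *SPE* is a $0$-SPE.

Breaking ties in favour of the parent leads to the recursion

$$R_c(x)=\arg\max_{y\in\Delta_c}\{x^\top U_cy+V_c(y)\},\qquad V_p(x)=\sum_{c\in\mathrm{ch}(p)}\ \max_{y\in R_c(x)}x^\top W_cy. \tag{1}$$

Theorem 2 shows that these maxima exist.

**Definition 3.** In an *Optimistic Leader-Follower Equilibrium* (O-LFE), each follower $c$ answers her parent's strategy $x$ with a maximizer of $x^\top W_cy$ over $R_c(x)$, and the leader maximizes $V_1$. The *optimistic value* is $\max V_1$. The *pessimistic value* is the infimum of the leader's utility over all SPEs.

Every O-LFE is an SPE. At depth one, both values agree with those of De Nittis et al. For the pessimistic value, this follows from von Stengel and Zamir (2010) by merging the followers into one player.

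Commitment has no value in a two-player zero-sum game, but this changes with three players.

**Example 1.** Players 1 and 2 have two actions each, and play the second with probabilities $x$ and $f$. Player 3 has one action. Player 1 pays $f(x+\frac12)-x$ to player 2, who pays $f$ to player 3.

The utility of player 2 is $f(x-\frac12)-x$, so she chooses $f=0$ if $x<\frac12$ and $f=1$ if $x>\frac12$. The leader gets $x$ in the first case and $-\frac12$ in the second. Thus she gets $\frac12$ in every SPE, whereas she gets $-\frac12$ in every Nash equilibrium. In effect, player 2 collects a fine from the leader and passes it on, so the fine does not affect her own choice.

Finally, $\mathsf{AEXP}(\mathrm{poly})$ is the class of languages decided by alternating Turing machines in exponential time with polynomially many alternations. It contains $\mathsf{NEXP}$ and is contained in $\mathsf{EXPSPACE}$. The first-order theory of real addition is complete for it (Berman 1980).

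## 3 Finding an Exact Equilibrium

We begin with the main result, whose proof is in Section 4.

**Theorem 1.** *There is a finite set of rational matrices such that, for zero-sum paths with edge matrices from this set and a leader with two actions, it is $\mathsf{AEXP}(\mathrm{poly})$-hard to distinguish the following cases.*

- *YES: in every SPE, the leader plays her first action with probability at least $0.99$ and gets at least $1$.*
- *NO: in every SPE, the leader plays her second action with probability $1$ and gets $0$.*

*Moreover, for some $c>0$, no algorithm distinguishes them in time $O(2^{cn})$, even nondeterministically.*

For the upper bound, we reduce each simplex to a finite set $\mathcal Y_p$ of *candidates*. Given a tuple $y=(y_c)_{c\in\mathrm{ch}(p)}$ with $y_c\in\mathcal Y_c$, let

$$P(y)=\{x\in\Delta_p:\ x^\top U_cy_c+V_c(y_c)\ge x^\top U_cy'+V_c(y')\ \text{ for all } c\in\mathrm{ch}(p),\ y'\in\mathcal Y_c\}.$$

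For a leaf, the only tuple is empty and $P(y)=\Delta_p$.

> **Algorithm 1** (Exact-O-LFE)
>
> 1. For $p=n,\dots,1$:
>    - let $\mathcal Y_p$ be the set of vertices of the polytopes $P(y)$;
>    - for each $x\in\mathcal Y_p$, store $V_p(x)=\max\{\sum_cx^\top W_cy_c: x\in P(y)\}$.
> 2. Let the leader play a point of $\mathcal Y_1$ maximizing $V_1$.
> 3. Let each follower $c$ answer $x$ with a point $y\in\mathcal Y_c$ maximizing $x^\top U_cy+V_c(y)$, breaking ties by the largest $x^\top W_cy$.

**Theorem 2.** *Every TPG has an O-LFE, and Algorithm 1 finds one.*

*Proof.* It suffices to prove the following for every $p$, which we do from the leaves upwards. For all vectors $u$ and $u'$, the function $u\cdot x+V_p(x)$ has a maximum on $\Delta_p$, and among its maximizers $u'\cdot x$ is largest at a point of $\mathcal Y_p$.

Assume this for the children of $p$. Then $x\in P(y)$ if and only if $y_c\in R_c(x)$ for all $c$, and the maxima in (1) are attained at candidates. So the formula for $V_p$ in the algorithm holds on all of $\Delta_p$.

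Maximizing $u\cdot x+V_p(x)$ therefore amounts to maximizing a linear function over each $P(y)$ and taking the best result. The maximizers form a nonempty finite union of faces of these polytopes, and $u'\cdot x$ is largest at a vertex of one of them. $\square$

**Theorem 3.** *Deciding whether the optimistic value of a TPG is at least a given rational is $\mathsf{AEXP}(\mathrm{poly})$-complete. For fixed depth $h\ge1$, the problem is in $\Sigma_h^p$.*

*Proof.* Hardness follows from Theorem 1. For membership, let $\sigma$ be the input size and $h$ the depth.

Suppose the candidates of the children of $p$ and their values have at most $\beta\ge\sigma$ bits. Then each inequality defining $P(y)$ has $\sigma^{O(1)}\beta$ bits. By Cramer's rule, the same holds for the candidates of $p$ and their values. Hence all candidates and values have $\sigma^{O(h)}$ bits. Call numbers and strategies of this length *short*.

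We claim that $V_p(x)\ge t$ if and only if there are short $y_c\in\Delta_c$ and short numbers $t_c$, for $c\in\mathrm{ch}(p)$, such that:

1. $\sum_cx^\top W_cy_c\ge t$;
2. $V_c(y_c)\ge t_c$ for every $c$;
3. there are no $c$ and short $y'\in\Delta_c$ with $V_c(y')>t_c+x^\top U_c(y_c-y')$.

Indeed, conditions 2 and 3 imply $y_c\in R_c(x)$, since every candidate is short. Conversely, we can take the responses of Algorithm 1 and $t_c=V_c(y_c)$. Making condition 1 strict characterizes $V_p(x)>t$ in the same way.

An alternating machine guesses a short strategy of the leader and follows this recursion. It uses time $\sigma^{O(h)}$ and $O(h)$ alternations.

For fixed $h$, both tests take polynomial time at a player whose children are leaves. By induction, they are in $\Sigma_j^p$ at height $j\ge2$. The initial guess merges with the first quantifier. $\square$

**Discussion.** Very small action sets are easier. With two actions, the candidates of $p$ are the endpoints of $\Delta_p$ and the breakpoints of her children's upper envelopes. Thus $|\mathcal Y_p|\le2+\sum_c(|\mathcal Y_c|-1)$, which gives $|\mathcal Y_p|\le n+1$. Merging the envelopes finds an O-LFE with polynomially many arithmetic operations.

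With three actions, the candidates are the projected vertices of the epigraph of $\sum_c\max_{y\in\mathcal Y_c}\{x^\top U_cy+V_c(y)\}$. This three-dimensional polyhedron has at most $\prod_c|\mathcal Y_c|$ non-vertical facets, so Euler's formula gives $|\mathcal Y_p|\le3\prod_c|\mathcal Y_c|$. Hence there are at most $3^n$ tuples and candidates, and Algorithm 1 takes exponential time. Unless $\mathsf{EXP}=\mathsf{NEXP}$, the hardness in Theorem 1 therefore needs at least four actions.

## 4 Approximating an Equilibrium

We first prove Theorem 1, and then give an algorithm for $\epsilon$-SPEs. The reduction goes from alternating machines to arithmetic formulas, from formulas to circuits of convex functions, and from circuits to games. We start with the last step.

Let $I=[-1,1]$. All norms and Lipschitz constants refer to $\ell_1$. A function is *piecewise linear* if it is built from rational affine functions by rational linear combinations, maxima, and minima. Any such function is a difference of two maxima of finitely many affine functions.

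**Definition 4.** A *gate* takes functions $G_1,\dots,G_r$ on cubes, not necessarily distinct, and returns

$$F(x)=\max_{y\in I^e}\big\{b(x,y)+\psi\big(y,G_1(a_1(y)),\dots,G_r(a_r(y))\big)\big\},\qquad x\in I^d.$$

Here $b$ is affine in $x$ and in $y$ separately, $\psi$ is piecewise linear, and $a_j$ is an affine map into the domain of $G_j$. All coefficients are rational, and $r=0$ is allowed.

A *circuit* is a sequence of layers of functions, each returned by a gate whose inputs lie in the previous layer. A family of circuits is *bounded* if:

- it uses finitely many different gates;
- all its functions are 4-Lipschitz;
- one constant bounds their absolute values and the number of functions in a layer.

Every function in a circuit is convex, being a maximum of affine functions. One important gate is *conjugation*:

$$F^*(p)=\max_{z\in I^d}\{4p\cdot z-F(z)\},\qquad p\in I^d.$$

If $F$ is convex and 4-Lipschitz, then $F^{**}=F$. Indeed, $F^{**}\le F$ always holds. At an interior point, a subgradient has the form $4p$ with $p\in I^d$, and this $p$ gives equality. Continuity extends the equality to the boundary.

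**From circuits to games.** A circuit may use a function many times, while a path has room for only one copy of it. We solve this with a convex version of the device by which one quantifier replaces several copies of a subformula (Fischer and Rabin 1974).

**Lemma 4.** *For every bounded family, there is a finite set of matrices with the following property. Take a circuit of the family with $\ell$ layers and a function $F$ in its last layer with $0<|F(0)|<1$. In polynomial time, we can build a zero-sum path on these matrices, with $O(\ell)$ players and a leader with two actions, such that in every SPE:*

- *if $F(0)>0$, the leader plays her second action with probability $1$ and gets $0$;*
- *if $F(0)<0$, she plays it with probability $|F(0)|$ and gets at least $1$.*

*Proof.* We let each player choose a point of a rational polytope, with edge payoffs that are affine in each of the two choices. This describes a TPG: the actions are the vertices, and a mixed strategy acts through its mean. By adding unused variables, we assume that all functions of the circuit have the same domain $I^d$.

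*Queries.* Each follower receives a list of queries. A query is a function $D$ of her parent's choice $\xi$, in one of two forms. An *elementary* query is a maximum of finitely many affine functions $D_k(\xi)$. A *compound* query is

$$D(\xi)=\max_{y\in I^e}\{b_0(\xi)+b_1(\xi)\cdot y+\psi(y,g_1(y),\dots,g_r(y))\}.$$

Here $b_0$ and $b_1$ are affine, the $g_j$ are continuous, and $\psi$ is piecewise linear and nondecreasing in its last $r$ arguments.

The follower's polytope is a product of *blocks*, one per query. Each block has a *flag* $f\in[0,1]$, meant to report the sign of $D$, and a *revenue*. It may also contain claims. A *claim on* a function $g$ of the other coordinates is a coordinate $v$ ranging over an interval that contains $[\min g-1,\max g]$. The claim is *true* if $v\le g$.

The block of an elementary query is a vector $\pi\ge0$ with $f=\sum_k\pi_k\le1$. Its revenue is $\sum_k\pi_kD_k(\xi)$, which is at most $fD(\xi)$.

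The block of a compound query contains $y,z\in I^e$, the flag $f$, and a claim $v_j$ on each $g_j(y)$. Let $L-1$ bound the absolute values of $b_0$ and of the entries of $b_1$, and define

$$\Psi=\max\big\{\psi(y,v)-L(\|z-y\|+1-f),\ -L(\|z\|+f)\big\}.$$

Write $\Psi=\Psi^+-\Psi^-$, where both terms are maxima of finitely many affine functions. The block contains two further claims, $v^+$ on $\Psi^+$ and $v^-$ on $-\Psi^-$. Its revenue is

$$f\,b_0(\xi)+b_1(\xi)\cdot z+v^++v^-.$$

If all claims are true, then $v^++v^-\le\Psi$. By the choice of $L$ and the monotonicity of $\psi$, the revenue is then at most $\max\{D(\xi)-(1-f),-f\}$.

Both kinds of block have the following properties.

- **(A)** If all claims are true, the revenue is at most $\max\{D,0\}$. Equality forces $f=1$ when $D>0$, and $f=0$ when $D<0$.
- **(B)** For small $\eta>0$, the block can be chosen with every claim exactly $\eta$ below its function, so that the revenue tends to $\max\{D,0\}$ as $\eta\to0$.

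Property (A) follows from the two revenue bounds. Property (B) is immediate for elementary queries. For compound ones, take an optimal $y$, with $(z,f)=(y,1)$ if $D\ge0$ and $(z,f)=(0,0)$ otherwise.

*Audits.* The queries of the next player check these claims, in one of two ways:

- a claim $v$ on $g$ is audited by the query $g-v$, whose *alarm* is one minus its flag;
- one or more claims $v_j$ on $g_j$ are audited by the query $\max_j(v_j-g_j)$, whose *alarm* is its flag.

The claims $v^+$ and $v^-$ are always audited by the elementary queries $\Psi^+-v^+$ and $v^-+\Psi^-$. Elementary queries create no further claims.

*Mapping.* By a *query to* a function $G$ we mean $G(a(\xi))+t(\xi)$, with $a$ and $t$ affine. We traverse the layers from the last to the first, using three consecutive players for each.

1. The *evaluator* receives at most one query to each function of her layer. She puts it in compound form using the gate of that function. For each input, she makes a claim $v_j$ on $G_j(a_j(y))$ and a claim $v_j'$ on $-G_j(a_j(y))$. She replaces the gate's $\psi$ with
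$$\psi(y,v)+L'\sum_j(v_j+v_j'),$$
where $L'$ is a Lipschitz constant of $\psi$. This is nondecreasing in all claims, and it agrees with $\psi$ at their exact values. Each of these claims is audited separately, by a query to $G_j$.

2. The *copier* receives these queries, say to $G_1,\dots,G_s$, possibly with repetitions. She puts them in compound form using $G_j(x)=\max_p\{4p\cdot x-G_j^*(p)\}$. Thus her $j$-th block contains a point $p^j$ and a claim $v_j$ on $-G_j^*(p^j)$. These $s$ claims are audited together, by the single query
$$\max_j\{v_j+G_j^*(p^j)\}=\max_{z\in I^d}\max_j\{v_j+4p^j\cdot z-G_j(z)\}.\tag{2}$$

3. The *selector* receives (2). Let $e_j(z)\in(I^{d+1})^s$ have $j$-th component $(1,z)$ and all other components zero. If $L''$ bounds the absolute values of the entries of every $(v_j,4p^j)$, then (2) equals
$$\max_{z\in I^d,\ u\in(I^{d+1})^s}\Big\{\sum_j(v_j,4p^j)\cdot u^j+\max_j\big[-G_j(z)-L''\|u-e_j(z)\|\big]\Big\},$$
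because $u=e_j(z)$ is optimal in the $j$-th branch. This is a compound query in which every function is evaluated at the same point $z$. So the selector needs only one claim on $-G(z)$ for each *distinct* function $G$. It is audited by a query to $G$, which goes to the next evaluator.

Let $x$ be the probability of the leader's second action. Player 2 is the first evaluator, and her only query is $F(0)+x$. We stop at an evaluator whose gates have no inputs. She is followed by a player with only elementary queries, and then by player $n$, who has one action and no queries.

The selectors keep the number of queries per player bounded. Compound queries involve only points of cubes and claims on circuit functions or their conjugates, up to sign. All such claims can use one fixed interval, so $L$, $L'$ and $L''$ do not grow along the path. Hence only finitely many polytopes, revenues, and alarms occur in the whole family.

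*Payoffs.* Let $E_i$ be the total revenue of player $i$, and let $M>0$ be a constant larger than every possible value of every $E_i$. For $i\ge3$, let $\alpha_i$ be the sum of her alarms, and put $\kappa_i=M\alpha_i$.

The revenue of player 2 has the form $E_2=xf+E'$, where $f$ is her flag and $E'$ depends only on her own choice. Put $\kappa_1=-1-2x$ and $\kappa_2=2f-E'$. Each $\kappa_i$ is an affine function of the choice of player $i$ alone.

On their common edge, player $i-1$ pays player $i$ the amount $E_i+\kappa_i+\kappa_{i-1}$. The game is zero-sum, and it uses finitely many matrices. For $2\le i<n$, the utility of player $i$ is

$$E_i-E_{i+1}-M\alpha_{i+1},\tag{3}$$

plus the term $\kappa_{i-1}$, which she cannot influence.

*The followers.* Fix any SPE. Call a follower *correct* if, after every history, each of her blocks has revenue $\max\{D,0\}$, with flag 1 if $D>0$ and flag 0 if $D<0$. Player $n$ is trivially correct.

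Suppose that player $i+1$ is correct, so that $E_{i+1}\ge0$ after any choice of $i$. Fix a history, and let $E^\circ\ge0$ be the sum of $\max\{D,0\}$ over the queries of $i$.

If $i$ plays as in (B), every audit has value $\pm\eta$ and every alarm is zero. So (3) tends to $E^\circ$ as $\eta\to0$, and her equilibrium choice gives her at least $E^\circ$.

A false claim would give $\alpha_{i+1}\ge1$ and make (3) negative. Hence her equilibrium claims are true. By (A), the value of (3) is then at most $E_i\le E^\circ$. Equality must hold in every block, so $i$ is correct. By induction, player 2 is correct.

*The leader.* Her utility is $1+2x-f(x+2)$. This equals $1+2x$ when $F(0)+x<0$, and $x-1$ when $F(0)+x>0$.

If $F(0)>0$, she chooses $x=1$ and gets 0. If $F(0)<0$, she gets 1 at $x=0$. Her utility increases strictly on $[0,|F(0)|)$ and is at most 0 beyond $|F(0)|$. Her equilibrium choice must therefore be $x=|F(0)|$, and it gives her at least 1. $\square$

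**Building a parabola.** For an integer $\nu\ge1$, let

$$K=2^\nu,\qquad\gamma=2^{1-K},\qquad\lambda=\gamma^2/2,\qquad\Gamma=\gamma\mathbb Z\cap I.$$

Let $S:I\to\mathbb R$ be the linear interpolation of $t^2$ at the points of $\Gamma$. It is known that $K$ folding steps produce about $2^K$ pieces of a circle (Ben-Tal and Nemirovski 2001) or of a parabola (Yarotsky 2017). We write one step as a convex relation and repeatedly compose the relation with itself, so that $O(\log K)$ layers suffice.

**Lemma 5.** *There is a bounded family containing, for each $\nu$, a circuit with $O(\nu)$ layers whose last layer holds $S$, $t\mapsto\gamma t$, $t\mapsto\lambda t$, and their conjugates.*

*Proof.* Let $\tau(t)=2|t|-1$, with $j$-th iterate $\tau^j$, and define

$$Q_j(t)=t^2-4^{-j}\big(1+\tau^j(t)^2\big).$$

Then $Q_0=-1$. Since $4t^2=(1+\tau(t))^2$, we have

$$Q_{j+1}(t)=\rho_j(\tau(t)),\qquad\text{where }\rho_j(t)=\tfrac14\big(1+2t+Q_j(t)\big).\tag{4}$$

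For $j\ge1$, the map $\tau^j$ equals $\pm1$ at the multiples of $2^{1-j}$ and has slope $\pm2^j$ between them. So $Q_j$ is the interpolation of $t^2$ at these points, minus $2\cdot4^{-j}$. In particular, every $Q_j$ is convex and 2-Lipschitz with values in $I$, and every $\rho_j$ has slopes in $[0,1]$. Moreover,

$$S=Q_K-Q_K(0),\qquad\lambda=-Q_K(0),\qquad\gamma=-Q_{K/2}(0).\tag{5}$$

Define functions on $I^2\times I^2$ by

$$H_0\big((t,u),(t',u')\big)=\max\{0,\ \tau(t)-t',\ 1+2t'+u'-4u\},$$

$$H_{j+1}(a,c)=\min_{b\in I^2}\max\{H_j(a,b),H_j(b,c)\}.$$

By induction, each $H_j$ is convex and 4-Lipschitz, with values in $[0,8]$. Also, $H_\nu(a,c)$ is the least $\theta$ for which some sequence $a=a_0,\dots,a_K=c$ in $I^2$ has $H_0(a_i,a_{i+1})\le\theta$ for all $i$. We claim that

$$Q_K(t)=\min_{u\in I,\ c\in I^2}\big\{u+2H_\nu((t,u),c)\big\}.\tag{6}$$

By (4), the sequence $a_i=(\tau^i(t),Q_{K-i}(\tau^i(t)))$ has $\theta=0$. So the minimum is at most $Q_K(t)$.

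Conversely, take any sequence $a_i=(t_i,u_i)$ with bound $\theta$. We show by downward induction that $u_i\ge Q_{K-i}(t_i)-2\theta$. This holds for $i=K$, because $Q_0=-1$. For $i<K$, let $j=K-i-1$. Then

$$u_i\ge\tfrac14(1+2t_{i+1}+u_{i+1}-\theta)\ge\rho_j(t_{i+1})-\tfrac34\theta\ge\rho_j(\tau(t_i))-\tfrac74\theta.$$

The last step uses $t_{i+1}\ge\tau(t_i)-\theta$ and the slopes of $\rho_j$. By (4), this completes the induction, and the case $i=0$ proves (6).

Now $H_0^*$ is a gate without inputs. The following identities are also gates:

$$H_{j+1}^*(p)=\max_{a,b,c}\big\{4p\cdot(a,c)-\max\{H_j(a,b),H_j(b,c)\}\big\},$$

$$Q_K^*(p)=\max_{t,u,c}\big\{4pt-u-2H_\nu((t,u),c)\big\}.$$

Alternating them with conjugation gives $Q_K$ by a chain of $O(\nu)$ gates, and likewise $Q_{K/2}$. By (5), one more gate gives $S^*$, and another gives $S$.

For a constant $\omega\in I$, we have $\omega t=\max_{y\in I}\{ty-|y-\omega|\}$. Together with (5), this gives $\gamma t$ and $\lambda t$ by gates that do not depend on $\nu$.

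We use a separate chain for each of the six required functions, starting the chains so that they end in the same layer. All functions involved are 4-Lipschitz and uniformly bounded. $\square$

The six functions can be reproduced in every later layer, since each is the conjugate of another one. We need two properties of $S$. For $x\in\Gamma$ and $y\in I$,

$$S(x)+S(y)-2xy\ge\gamma|x-y|,\quad\text{with equality if }|x-y|\le\gamma.\tag{7}$$

Indeed, the left side equals $(x-y)^2$ for $y\in\Gamma$, and both sides are affine in $y$ between consecutive grid points. It follows that

$$S(y)-S^*(y/2)=\min_{z\in I}\{S(y)+S(z)-2yz\}=\gamma\,\mathrm{dist}(y,\Gamma),\tag{8}$$

because the minimum is attained on $\Gamma$. Property (7) lets a gate copy a grid point, and (8) lets it choose a new one.

**From machines to formulas.** Let $X_1,\dots,X_d$ range over the integers in $[-1/\gamma,1/\gamma]$. A *test* is a Boolean combination of inequalities

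$$e_0+\sum_i(e_iX_i+e_i'X_i^2)\ge0\tag{9}$$

with integer coefficients. The *chain formula* of length 0 is FALSE. A chain formula of length $k+1$ has the form $\exists X_a(\chi\wedge\neg\varphi)$, where $\chi$ is a test and $\varphi$ has length $k$. A variable may be quantified many times.

Let $\mathcal L$ be the set of words $\langle\mathcal M,w',1^k\rangle$ such that the alternating machine $\mathcal M$, with binary branching, accepts $w'$ when runs exceeding $2^k$ steps or $k$ alternations are made to reject. This language is $\mathsf{AEXP}(\mathrm{poly})$-hard.

We use the following classical theorem (Bennett 1962; Wrathall 1978; see Hájek and Pudlák 1993, Chapter V). *Every relation on natural numbers that is decidable in time linear in their binary length is defined by a first-order formula over $(0,1,+,\times,\le)$ whose quantifiers are bounded by terms.*

**Lemma 6.** *There are a constant $d$ and a finite set of tests with the following property. From a word $w$ of length $\ell$, we can compute in polynomial time a chain formula $\varphi$ of length $O(\ell)$ over these tests and an integer $\nu_0=O(\ell)$. For all $\nu\ge\nu_0$, we have $w\in\mathcal L$ if and only if $\varphi$ is true at $X=0$.*

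*Proof.* Let a string $Y_i$ of $2^\ell$ bits list the machine's choices in its $i$-th existential or universal phase. Then $w\in\mathcal L$ if and only if, under the alternating quantifiers $\exists Y_1\forall Y_2\cdots$ on $Y_1,\dots,Y_\ell$, a fixed deterministic simulator accepts. The simulator takes at most $2^{c\ell}$ steps, for a constant integer $c$.

Let $A$ and $Z$ have binary expansions $1w$ and $1Y_1\cdots Y_\ell$, and let $B=2^{2^{c\ell}}$. The relation "the simulator accepts $(A,Z)$ within $\log_2B$ steps" is decidable in linear time. It is therefore defined by a fixed bounded formula $\Theta(A,Z,B)$, which we take in prenex form.

Chain formulas can express the following operations, each in constant length.

- Negation and conjunction with a test are obtained by quantifying an unused variable. This also gives existential and universal quantifiers restricted by a test.
- An assignment $X_a:=t$, where $t$ is affine in the other variables, is an existential quantifier restricted by $X_a=t$. A spare variable allows updates in place.
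- A product $X_a:=X_bX_c$ is obtained by setting $X_e:=X_b+X_c$ and then requiring $2X_a=X_e^2-X_b^2-X_c^2$.

The formula $\varphi$ first builds $A$ digit by digit. It obtains $P=2^{2^\ell}$ and $B$ by repeated squaring, and sets $Z:=1$. Then, $\ell$ times, it quantifies $Y$ with $0\le Y<P$, alternating the quantifiers, and sets $Z:=PZ+Y$. Finally, it evaluates $\Theta$, computing its terms by assignments and checking its quantifier-free part by a test.

This uses a fixed set of variables and tests. Every value that is assigned, or allowed by a restricted quantifier, is at most $2^{2^{O(\ell)}}$. So the bound $1/\gamma$ has no effect once $\nu\ge\nu_0$, for a suitable $\nu_0=O(\ell)$. $\square$

**From formulas to circuits.** We encode $X$ by the grid point $\gamma X$, and truth by a sign.

**Lemma 7.** *Fix $d$ and a finite set of tests. There is a bounded family with the following property. For every $\nu$ above a fixed constant and every chain formula $\varphi$ of length $k\ge1$, we can build in polynomial time a circuit of the family with $O(\nu+k)$ layers. Its last layer holds a function $F$ such that $0<|F(0)|\le\lambda$, and $F(0)>0$ if and only if $\varphi$ is true at $X=0$.*

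*Proof.* Associate with inequality (9) the function

$$(2e_0+1)\lambda+\sum_i\big(e_i\gamma y_i+e_i'S(y_i)\big).$$

At $y=\gamma X$, it equals $\gamma^2(q+\frac12)$, where the integer $q$ is the left side of (9). Replacing conjunction, disjunction, and negation by minimum, maximum, and change of sign gives a function $g_\chi$ for every test $\chi$. On $\Gamma^d$, it is positive where $\chi$ holds and negative elsewhere. These functions have a common Lipschitz constant $C\ge4$ that does not depend on $\nu$. We take $\nu$ large enough that $\lambda C\le\gamma$.

By induction, we define 4-Lipschitz functions $G_\varphi$ that, on $\Gamma^d$, are positive where $\varphi$ holds and negative elsewhere. Let $G_{\mathrm{FALSE}}=-1$. For $\varphi=\exists X_a(\chi\wedge\neg\varphi')$, let $\mu$ be $\min\{g_\chi,-G_{\varphi'}\}$ truncated to $I$, and set

$$F_\varphi(x)=\max_{y\in I^d,\ t\in I}\Big\{\sum_{i\ne a}\big(2x_iy_i-S(y_i)\big)-\gamma\,\mathrm{dist}(y_a,\Gamma)+\lambda t-|t-\mu(y)|\Big\},\tag{10}$$

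$$G_\varphi(x)=F_\varphi(x)-\sum_{i\ne a}S(x_i).$$

The function $F_\varphi$ is 2-Lipschitz and bounded in terms of $d$ alone, and $G_\varphi$ is 4-Lipschitz. The best $t$ in (10) is $\mu(y)$, so

$$G_\varphi(x)=\max_{y\in I^d}\Big\{\lambda\mu(y)-\sum_{i\ne a}\big(S(x_i)+S(y_i)-2x_iy_i\big)-\gamma\,\mathrm{dist}(y_a,\Gamma)\Big\}.$$

Let $x\in\Gamma^d$. Given $y$, let $\hat y$ be $x$ with its $a$-th coordinate replaced by a grid point nearest to $y_a$. By (7), the subtracted terms total at least $\gamma\|y-\hat y\|$, and they vanish at $\hat y$. On the other hand,

$$\lambda\mu(y)-\lambda\mu(\hat y)\le\lambda C\|y-\hat y\|\le\gamma\|y-\hat y\|.$$

So $\hat y$ is at least as good as $y$, and

$$G_\varphi(x)=\lambda\max\{\mu(y):\ y\in\Gamma^d,\ y_i=x_i\text{ for }i\ne a\}.$$

On the grid, $\mu$ is positive where $\chi\wedge\neg\varphi'$ holds and negative elsewhere. Hence $G_\varphi(x)$ has the required sign, and $|G_\varphi(x)|\le\lambda$. Since $S(0)=0$, we have $F_\varphi(0)=G_\varphi(0)$.

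By (8), equation (10) is a gate whose inputs are the functions of Lemma 5 and, unless $\varphi'$ is FALSE, the function $F_{\varphi'}$. The constant $\lambda$ is obtained by evaluating $t\mapsto\lambda t$ at 1. The gate depends only on $a$, on $\chi$, and on the first variable quantified in $\varphi'$, so finitely many gates suffice.

We append one layer per quantifier to the circuit of Lemma 5, reproducing its six functions in each, and take $F=F_\varphi$. $\square$

*Proof of Theorem 1.* We reduce from $\mathcal L$.

*Mapping.* Given a word $w$ of length $\ell$, take $\varphi$ from Lemma 6. Choose $\nu=O(\ell)$ large enough for Lemmas 6 and 7 and for $\lambda\le0.01$. Apply Lemma 7 to the chain formula for $\neg\varphi$, and apply Lemma 4 to the resulting circuit. This gives, in polynomial time, a zero-sum path with $n=O(\ell)$ players and matrices from a fixed finite set.

*YES-instance.* If $w\in\mathcal L$, then $-0.01\le F(0)<0$. In every SPE, the leader plays her first action with probability at least $0.99$ and gets at least 1.

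*NO-instance.* If $w\notin\mathcal L$, then $F(0)>0$. In every SPE, she plays her second action and gets 0.

*Time bound.* By the nondeterministic time hierarchy theorem (Seiferas, Fischer, and Meyer 1978), some language lies in $\mathsf{NTIME}(4^\ell)$ but not in $\mathsf{NTIME}(2^\ell)$. It reduces to $\mathcal L$ with a linear increase in length, and hence to games with $n\le c'\ell$ players, for a constant $c'$. Distinguishing the two cases in time $O(2^{n/(2c')})$ would place it in $\mathsf{NTIME}(2^\ell)$, a contradiction. $\square$

In particular, approximating the optimistic or the pessimistic value of these games with additive error below $\frac12$ is $\mathsf{AEXP}(\mathrm{poly})$-hard. The gap remains a positive constant when payoffs are scaled to $[-1,1]$.

The situation changes if the players need only be approximately optimal. The next result uses discretization, as Kearns, Littman, and Singh (2001) do for Nash equilibria on trees.

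**Theorem 8.** *For fixed $m$, an $\epsilon$-SPE of a TPG with at most $m$ actions per player and edge payoffs in $[-1,1]$ can be found in time polynomial in the size of the game and $1/\epsilon$.*

*Proof.* Let $k=\lceil m(n+2)/\epsilon\rceil$, and restrict every player to probabilities that are multiples of $1/k$. Each player has at most $(k+1)^m$ such strategies, so we can tabulate recursion (1) on this grid.

Fix a rounding map that leaves grid points unchanged and moves any strategy by at most $m/k$. Let the leader play her best grid strategy, and let each follower play her tabulated response to the rounding of her parent's strategy.

A deviation of player $p$ earns at most $(|\mathrm{ch}(p)|+2)m/k$ more than the tabulated utility of its rounding. Her prescribed strategy earns at least the tabulated optimum minus $m/k$. So she gains at most $(n+2)m/k\le\epsilon$. $\square$

Thus an approximate equilibrium is easy to find, while approximating an exact one takes exponential time. Etessami and Yannakakis (2010) study this distinction for Nash equilibria. Here the separation is unconditional.

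## 5 Equilibrium Computation in Trees of Fixed Depth

We now allow general-sum edges and any number of actions. Each level of the tree then adds one level of the polynomial hierarchy. The reduction follows Jeroslow's (1985) idea of assigning a block of quantifiers to each level.

**Theorem 9.** *For every fixed $h\ge1$, deciding whether the optimistic value of a TPG of depth $h$ is at least a given rational is $\Sigma_h^p$-complete. The same problem for the pessimistic value is $\Sigma_h^p$-hard.*

*Proof.* Membership is part of Theorem 3. For hardness, we reduce from the $\Sigma_h^p$-complete problem of deciding

$$\exists\mathcal X_1\,\neg\exists\mathcal X_2\cdots\neg\exists\mathcal X_h\ \Phi,$$

where the $\mathcal X_i$ are nonempty blocks of Boolean variables and $\Phi$ is a 3-CNF. Let $r$ be the total number of variables, and $r_i$ the number in the first $i$ blocks.

*Mapping.* Players $1,\dots,h$ form a path. Player $i$ has an action *pass* and one action for each literal over the first $i$ blocks. We describe her strategy by the probability $f$ of not passing and by the numbers $z_l=r_i\Pr[l]$.

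A strategy is *proper* if $f=0$, or if $z$ is the indicator vector of an assignment. For $i=h$, this assignment must satisfy $\Phi$. Define the *defect*

$$\delta=\min\{f,1-f\}+\sum_v\big(|z_v+z_{\neg v}-f|+\min\{z_v,z_{\neg v}\}\big).$$

For $i=h$, we add $\max\{0,f-\sum_{l\in C}z_l\}$ for each clause $C$. Proper strategies have defect zero. Player $i$ gets

$$f-2\sum_lz_l^{\mathrm{par}}z_{\neg l}-2ff^{\mathrm{next}}-20r\delta,$$

where $z^{\mathrm{par}}$ belongs to player $i-1$ and $f^{\mathrm{next}}$ to player $i+1$. These two terms are omitted for $i=1$ and $i=h$, respectively.

Each term of $\delta$ is, up to sign, a maximum of two affine functions. We implement it by a leaf attached to $i$, whose two actions earn these functions. Player $i$ receives the appropriate multiple of the leaf's payoff. The term $f$ is added on one of these edges. The resulting tree has depth $h$.

*Rounding.* Let $\eta=1/(10r)$. A strategy with $\delta\le\eta$ is within $\delta$ of a proper one in every coordinate. To see this, round $f$ to $\hat f\in\{0,1\}$. For each variable, set the larger literal coordinate to $\hat f$ and the smaller to 0. If $i=h$ and $\hat f=1$, an unsatisfied clause would contribute at least $1-4\delta>\delta$ to the defect, which is impossible.

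*Correctness.* Fix an SPE. Suppose that the strategy of player $i-1$ is within $\eta$ of an assignment in every coordinate, with no condition for $i=1$. We show by downward induction that player $i$ plays properly, with $f=1$ exactly when the subformula starting at $\exists\mathcal X_i$ is true under that assignment.

Passing gives her 0, whereas $\delta>\eta$ gives her less than $1-2$. If $0<\delta\le\eta$, rounding saves $20r\delta$ and loses at most $(3+2r)\delta$ in the other terms. Indeed, when $\hat f=1$, rounding leaves $f^{\mathrm{next}}$ unchanged by induction. When $\hat f=0$, it can only improve the term $-2ff^{\mathrm{next}}$. So she plays properly.

An assignment that extends her parent's, and makes the next player pass if there is one, earns at least $0.8$. Every other assignment earns at most $-0.8$. This completes the induction.

Hence, in every SPE, the leader gets 1 if the sentence is true and 0 otherwise. $\square$

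## 6 Conclusions and Future Works

We have determined the complexity of optimistic sequential commitment in tree polymatrix games. It is $\Sigma_h^p$-complete at fixed depth $h$ and $\mathsf{AEXP}(\mathrm{poly})$-complete at unbounded depth. The latter hardness holds for every exact subgame perfect equilibrium of zero-sum paths with a bounded number of actions. In these games, Nash equilibria and $\epsilon$-SPEs can be computed efficiently, while the exact strategy to commit to requires exponential time even to approximate.

Three questions remain open. The first is whether four actions suffice in Theorem 1. The second is the exact complexity of the pessimistic value, for which we prove only lower bounds. The third is the complexity of finding an $\epsilon$-SPE of a zero-sum path when $\epsilon$ is written in binary.
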